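# Homophily Against Echo Chambers: Public Posts and the Limits of Voter-to-Voter Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Giovanniello's (2021) model of campaign advertising and private cheap talk, a voter learns only from the share $\beta$ of her contacts who lean her way. I study how far this can be improved when each voter writes one post for all his followers, knowing only the expected composition of his audience. There are two symmetric camps of independents, each advertisement reaches a small fixed share $x$ of them, and the number of contacts grows. If $\beta>1/2$, there are equilibria in which mistaken votes vanish at the same exponential rate as if a share $1-\frac{\beta(1-\beta)}{2\beta-1}x+O(x^2)$ of contacts were truthful. Up to the $O(x^2)$ term, no equilibrium with one strategy per camp does better, in any finite language. If $\beta=1/2$, the share stays bounded away from one as $x\to0$. For $\beta>1/2$ and camps close enough to the centre, I also solve for equilibrium advertising.

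**Keywords:** Echo Chambers; Cheap Talk; Multiple Audiences; Homophily; Political Advertising.

**JEL classification:** D72, D83, D85.

## 1 Introduction

Much political talk now takes the form of posts. A voter who endorses a candidate online says the same thing to the friends who share his leaning and to those who do not. He cannot mislead the second group without risking the votes of the first.

Giovanniello (2021) studies voters who see truthful campaign advertisements and then send private messages. Her Theorem 2 finds that truthful communication is credible only between independents on the same side of the centre. A voter with $k$ contacts, a share $\beta$ of whom lean her way, thus has about $\beta k$ useful sources. This number also drives the parties' advertising.

I ask how many of the other $(1-\beta)k$ sources can be recovered when messages are public. I keep her candidates, advertisements and preferences, and consider two camps of independents. There is no mediator, commitment or cost of lying. The *reach* of a sequence of equilibria is the share of contacts who would have to be truthful to give the same exponential rate of mistaken votes as $k$ grows. Echo chambers have reach $\beta$, and full disclosure has reach one.

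There are two main results, both for a small fixed advertising intensity $x$. First, for every $\beta>1/2$ and any distance between the two camps of independents, there are equilibria with reach
$$1-\frac{\beta(1-\beta)x}{2\beta-1+(1-\beta)x}.$$
This tends to one as $x\to0$. These equilibria contain exponentially rare lies, so followers believe a self-serving claim only when several people make it. A lie then matters mostly to followers who hear from many members of the liar's camp. Under homophily these are his own allies, whom he does not want to mislead.

Second, the shortfall from one is unavoidable, and its leading term is exact. The lower bound covers all finite languages and mixed strategies, and the two camps may behave differently. At $\beta=1/2$ it keeps the reach bounded away from one however small $x$ is. Homophily is therefore what allows public talk to carry almost all information across the centre.

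A third result makes advertising endogenous, for $\beta>1/2$ and camps near enough to the centre. In a large network there is an equilibrium in which parties spend asymptotically $\beta$ times what they spend under echo chambers.

That one audience can discipline what a speaker tells another is the *mutual discipline* of Farrell and Gibbons (1989), developed by Goltsman and Pavlov (2011). Both papers have a single sender. The credibility of statements against one's own bias goes back at least to Calvert (1985). The closest network analyses are Hagenbach and Koessler (2010) and Galeotti, Ghiglino and Squintani (2013). They ask who can report truthfully to whom, including when one message goes to several listeners. The new elements here are the use of rare lies to amplify mutual discipline, and a matching bound on the rate of learning that is not confined to truthful equilibria.

The paper also relates to work on polls and protests, in which many senders address one receiver and conflicts of interest can prevent aggregation (Morgan and Stocken, 2008; Battaglini, 2017; Ekmekci and Lauermann, 2019). Gerardi, McLean and Postlewaite (2009) obtain aggregation with a receiver who can commit. Galeotti and Mattozzi (2011) study campaigns when word of mouth is truthful by assumption. My lower bound uses the exponential tilting of Chernoff (1952) and an entropy argument in the style of Csiszár (1984).

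Section 2 sets out the game and Section 3 gives the benchmarks. Section 4 contains the two main results, and Section 5 adds the parties. Sections 6 and 7 discuss the scope of the results and conclude. The Appendix contains the proofs.

## 2 The Model

*Parties.* Each of two parties, $L$ and $R$, independently has a moderate candidate ($m$) with probability $\sigma\in(0,1)$ and an extremist ($e$) otherwise. The states are $ee,me,em,mm$, with $L$'s candidate listed first. Write $\theta_J=1$ if party $J$ has a moderate and $\theta_J=0$ otherwise.

As in Giovanniello (2021), only moderates are advertised. Each voter sees each existing advertisement independently with probability $x\in(0,1)$. Put $y=1-x$. A voter's *type* $s\in\{\emptyset,L,R,LR\}$ lists the advertisements he has seen. Until Section 5, $x$ is fixed.

*Voters.* A continuum of independents forms two equal camps, *left* and *right*. After normalization, a voter's gain from $L$ winning rather than $R$ is
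$$a+\theta_L-\theta_R\quad\text{(left)},\qquad -a+\theta_L-\theta_R\quad\text{(right)},$$
where $a\in(0,1)$. These are Giovanniello's preferences at the bliss points $1/2\mp am/4$. The camps agree in states $me$ and $em$, and disagree in $ee$ and $mm$.

*Information diffusion.* Each voter follows $k$ senders, each drawn independently from her own camp with probability $\beta\in[1/2,1)$ and from the other camp otherwise. She observes their camps. Each voter also chooses one costless message from a finite set, and all his followers read it. A *post* is a message together with its author's camp.

A sender knows only that each follower belongs to his camp with probability $\beta$. As in the original model, he treats each follower as pivotal. Thus a right sender maximizes
$$\mathbb E\big[(a-\theta_L+\theta_R)\,\mathbf 1\{\text{a random follower votes }R\}\mid s\big],$$
and a left sender has the mirror-image objective.

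*Timing.* Voters see advertisements, post simultaneously, read their senders' posts and vote sincerely.

**Definition 1.** An *equilibrium* consists of one possibly mixed posting strategy and one voting rule for each camp. Each type posts optimally, and each vote is optimal under beliefs that follow Bayes' rule where possible.

**Definition 2.** The *error* $\varepsilon_k$ is the ex ante probability that a random voter votes against her full-information preference. A sequence of strategy profiles has *reach* $\gamma$ if $\varepsilon_k^{1/k}\to1-\gamma x$.

## 3 Benchmark Model

Under *echo chambers*, a voter learns the types of the senders in her camp and nothing from the others. This is the outcome that Giovanniello's Theorem 2 gives for independents in a large network with private messages. Under *full disclosure*, she learns all her senders' types.

**Lemma 1.** *With optimal voting, echo chambers have reach $\beta$ and full disclosure has reach one. No posting strategies have reach above one.*

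*Proof.* In the Appendix. ∎

Giovanniello writes the probability of missing an advertisement as $(1-x)^{\beta k+1}$. It is $y(1-\beta x)^k$ here because the number of like-minded senders is random. The two exponents agree to first order in $x$.

## 4 Public Posts

Define
$$\zeta=\frac{\beta(1-\beta)x^2}{2\beta-1+(1-\beta)x}.$$

### 4.1 Communication across the Centre

**Theorem 1.** *Let $\beta\in(1/2,1)$ and $a,\sigma\in(0,1)$. There is $x_0>0$ such that, for every fixed $x<x_0$ and all large $k$, there are equilibria with three messages for which*
$$\lim_{k\to\infty}\varepsilon_k^{1/k}=1-x+\zeta.$$

*Proof.* In the Appendix. ∎

A sender can *claim* that his party's candidate is moderate, *concede* that the other party's is, or stay *silent*. The equilibrium strategy is as follows.

- If he saw his own party's advertisement, he claims.
- If he saw only the other party's, he concedes with probability $1-u$ and is otherwise silent.
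- If he saw nothing, he claims with an exponentially small probability $\nu$ and is otherwise silent.

Homophily solves two incentive problems. The first is that an uninformed right sender is tempted to claim. Doing so wins left followers in state $ee$ and misleads right followers in state $me$. If one claim were convincing, deterring the lie in a large network would require $\beta y(1-a)\sigma\ge(1-\beta)a(1-\sigma)$, which fails for $a$ near one.

Suppose instead that $T$ claims are needed. A lie then matters only if $T-1$ other right senders lie to the same follower, and the condition becomes
$$(\beta y)^T(1-a)\sigma\ge(1-\beta)^Ta(1-\sigma).$$
For small $x$, it holds once $T$ is large. The frequency of lies determines how many claims followers demand, and it can be adjusted to make the sender indifferent.

The second problem is that a right sender who saw only $L$'s advertisement is tempted to hide it. Conceding helps him when a right follower would otherwise miss the news in state $me$. It hurts him when a left follower would otherwise miss it in state $mm$. The probabilities that a given post fails to bring the news are, respectively,
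$$\rho_0=y+\beta xu,\qquad \rho_1=y+(1-\beta)x(x+yu).\tag{1}$$
At $u=0$ the second is larger, because right senders who saw both advertisements never concede. But withholding mostly deprives the sender's own camp, so it raises $\rho_0$ faster than $\rho_1$. Both equal $y+\zeta$ at
$$u^*=\frac{(1-\beta)x}{2\beta-1+(1-\beta)x}.$$

### 4.2 The Limit of Public Communication

**Theorem 2.** *Let $\beta\in[1/2,1)$ and $a,\sigma\in(0,1)$. There are $K,x_0>0$ such that, for every fixed $x<x_0$, every sequence of equilibria satisfies*
$$\liminf_{k\to\infty}\varepsilon_k^{1/k}\ \ge\ 1-x+\frac{\zeta}{1+K\zeta/x}.$$
*The finite message sets may vary arbitrarily with $k$.*

*Proof.* In the Appendix. ∎

For $\beta>1/2$, the two theorems show that the best equilibrium reach is
$$1-\frac{\beta(1-\beta)}{2\beta-1}\,x+O(x^2).$$
For $\beta=1/2$ we have $\zeta=x/2$, so the reach is at most $1-1/(K+2)$ for all small $x$.

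The proof shows that the second incentive problem arises in every language. Near full disclosure, the members of at least one camp hide the opposing advertisement when they have seen both. Those who have seen only the opposing advertisement reveal it only if mistakes in the state where the camps agree are about as likely as mistakes in $mm$. Bringing the two into balance destroys information, and the loss is small only when the two audiences read different senders.

## 5 Public Posts and Parties' Advertising Strategies

Now let a party with a moderate choose an intensity $x'\in[0,1]$, which voters do not observe. It maximizes
$$\sigma B_m\,(\text{vote share against a moderate})+(1-\sigma)B_e\,(\text{vote share against an extremist})-cx',$$
where $B_m,B_e,c>0$ are fixed. This is a reduced form of Giovanniello's objective in the range where the probability of winning is affine in the vote share. A *political equilibrium* is an intensity $x$ and an equilibrium for that intensity, such that $x'=x$ is optimal for both parties.

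**Theorem 3.** *Let $\beta\in(1/2,1)$ and $a\le\min\{\sigma,1-\sigma\}$. For all large $k$ there is a pure political equilibrium with $u=\nu=0$ and*
$$x_k=\frac{\log k+O(1)}{k}.$$
*Its error, divided by the error under full disclosure at the same intensity, tends to one. Under echo chambers the parties instead choose $(\log k+O(1))/(\beta k)$.*

*Proof.* In the Appendix. ∎

Parties advertise so little in a large network that $kx_k^2\to0$. A typical voter then has no sender who saw both advertisements, and the friction behind Theorem 2 disappears. Homophily is used to sustain the equilibrium, but its level drops out of spending to first order.

## 6 Discussion

The improvement comes from a change in how voters communicate, so it does not contradict Giovanniello's characterization of truthful private messages. My comparison is with her equilibrium, and I do not characterize the other equilibria of the private game. The construction needs a sender to expect allies in his audience. It would not apply to someone who knew that all his followers were opponents.

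The electorate has two ideological positions, whereas hers has a continuum that includes partisans. I have not extended the results to that case, to large $x$, or to $\beta<1/2$. The threshold $x_0$ depends on the parameters and may be small. Theorems 1 and 2 hold $x$ fixed as $k$ grows. Only Theorem 3 lets it vary, and that theorem restricts $a$.

## 7 Conclusion

With private messages and echo chambers, homophily fixes the share of a voter's contacts from whom she can learn. With public posts, two camps of independents and sparse advertising, any degree of homophily allows her to learn from almost all of them. The remaining loss comes from voters who have seen both campaigns, and no equilibrium removes it.

## Appendix

**Notation.** I write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that does not depend on $k$. Constants in $O(x^j)$ and $\Omega(x^j)$ do not depend on $x$.

Let $\alpha_s(z)$ be the probability of post $z$ given that its author has type $s$. Its probabilities in states $ee,me,em,mm$ are, in that order,
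$$\begin{gathered}o=\alpha_\emptyset,\qquad r=y\alpha_\emptyset+x\alpha_L,\qquad p=y\alpha_\emptyset+x\alpha_R,\\ q=yp+xy\alpha_L+x^2\alpha_{LR}=yr+xy\alpha_R+x^2\alpha_{LR}.\end{gathered}\tag{2}$$

A follower's *view* is her type and the posts she reads. Every view made of posts that are used has positive probability in $mm$. With posterior $\pi$, a left follower weakly prefers $R$ if and only if
$$(1-a)\pi_{em}\ge a\pi_{ee}+a\pi_{mm}+(1+a)\pi_{me}.\tag{3}$$

Fix one of her senders, in a uniformly random position, and let $\omega$ be the rest of her view. Let $Z_\theta(\omega)$ be the joint probability of $\theta$ and $\omega$. Up to a common positive factor, a right sender of type $L$ gains
$$G=(1-a)Z_{me}-ayZ_{mm}$$
from her voting $L$ at $\omega$. After a post $z$ with $r(z)>0$, a right follower's own gain from $L$ has the sign of
$$G_z=G-a\Big(\frac qr-y\Big)Z_{mm}-a\,\frac or\,Z_{ee}-(1+a)\frac pr\,Z_{em}\ \le\ G.\tag{4}$$
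Finally, let $V=\sum_\omega\min\{Z_{me},Z_{ee}+Z_{em}\}$ for a left follower, and let $V'$ be the same sum for a right follower.

### Proof of Lemma 1

Let $b=\beta$ under echo chambers and $b=1$ under full disclosure. Consider the rule that votes for the other camp's party exactly when that party's advertisement is the only one known. It errs with probability at most $y(1-bx)^k$. Every mistake costs between $\min\{a,1-a\}$ and $2$, so an optimal rule's error is at most a constant multiple of this.

Conversely, in $em$ a left voter learns of no advertisement with probability $y(1-bx)^k$. Each such view is at least as likely in $ee$, where her correct vote is different. For arbitrary posting strategies, apply this argument to the event that neither she nor any of her senders saw an advertisement. ∎

### Proof of Theorem 1

**Step 1: parameters.** Fix an integer $T\ge3$ with
$$\beta^T(1-a)\sigma>2(1-\beta)^Ta(1-\sigma).\tag{5}$$
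Take $x$ small, and in particular $y^T>1/2$. Put $\ell=\log(1/y)$ and $v=y+xu$. A right sender's messages have the following probabilities, and a left sender's are the mirror image.

| | $ee$ | $me$ | $em$ | $mm$ |
|---|---|---|---|---|
| claim | $\nu$ | $\nu y$ | $x+\nu y$ | $x+\nu y^2$ |
| silence | $1-\nu$ | $v-\nu y$ | $y(1-\nu)$ | $y(v-\nu y)$ |
| concession | $0$ | $x(1-u)$ | $0$ | $xy(1-u)$ |

Let $W_0$ take the values $y,v$ with probabilities $1-\beta,\beta$. Let $W_1$ take the values $y,v,1$ with probabilities $\beta,(1-\beta)y,(1-\beta)x$. Then $\mathbb EW_j=\rho_j$, as defined in (1).

First set $u=u^*$, so that both means equal $\rho=y+\zeta$. Let $\mu=-\mathbb E[(W_0/\rho)\log W_0]$. Since $v-y=O(x^2)$,
$$0<-\log\rho-\mu=\mathbb E\Big[\frac{W_0}\rho\log\frac{W_0}\rho\Big]\le\frac{\operatorname{Var}W_0}{\rho^2}=O(x^4).$$
In contrast, $\operatorname{Var}\sqrt{W_1}=\Omega(x^3)$. Define
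$$\tau_0=\ell\,\frac{T-1}{T-1/2},\qquad \tau_1=\frac{\mu-\log\rho}2.$$
For small $x$ we have $\tau_0<\tau_1<-\log\rho<\ell$.

If $S^j$ is a sum of $k-O(1)$ independent copies of $-\log W_j$, then for large $k$
$$\Pr(S^0\le k\tau_1-\sqrt k)\ge e^{-O(x^4)k},\qquad \Pr(S^1\le k\tau_1+\sqrt k)\le e^{-\Omega(x^3)k}.\tag{6}$$
For the first bound, tilt each copy by the density $W_0/\rho$. Under the tilted law $S^0=k\mu+o(k)$ with probability tending to one, so this event has original probability $e^{k(\mu+\log\rho)+o(k)}$. For the second, Markov's inequality for $e^{-S^1/2}$ gives the bound
$$e^{o(k)}\big(\mathbb E\sqrt{W_1/\rho}\big)^k=e^{o(k)}\big(1-\rho^{-1}\operatorname{Var}\sqrt{W_1}\big)^{k/2}.$$

Keep $\tau_0,\tau_1$ fixed, and let $u$ range over $[u^*-\eta,u^*+\eta]$. Let $\bar\rho$ be the largest value of $\rho_0$ or $\rho_1$ on this interval. By continuity, for every sufficiently small $\eta\in(0,u^*/2)$, (6) holds uniformly and $\bar\rho<e^{-\tau_1}$.

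For $\tau\in[\tau_0,\tau_1]$, set $\nu=e^{-k\tau/(T-1)}$ and $\kappa=k\nu$. Call a quantity *negligible* if its absolute value is $\lesssim k^T\bar\rho^k$. Then
$$\kappa^T=o(y^k),\qquad\text{and negligible quantities are }o(\kappa^{T-1}).\tag{7}$$
All estimates below are uniform in $u$, in $\tau$ and in the choice of optimal mirror-symmetric voting rules. By symmetry, it suffices to check right senders.

**Step 2: beliefs.** A post is *evidence for $R$* if it is a right claim or a left concession. Say that $R$ is *proved* if the follower saw its advertisement or read a left concession. Let $N_R$ be the number of right claims. Say that $R$ is *accepted* if it is proved or $N_R\ge T$. Put
$$S_R=\ell\cdot\#\{\text{right senders who do not claim}\}+\log(1/v)\cdot\#\{\text{silent left senders}\}.$$
Define the same terms for $L$ symmetrically. If $R$ is not proved, then
$$(x/\nu)^{N_R}e^{-S_R}\ \lesssim\ \frac{\pi_{em}+\pi_{mm}}{\pi_{ee}+\pi_{me}}\ \lesssim\ \big(x/(\nu y)\big)^{N_R}e^{-S_R}.\tag{8}$$

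To see this, note that the odds are an average of $\pi_{mm}/\pi_{me}$ and $\pi_{em}/\pi_{ee}$, with weights proportional to $\pi_{me}$ and $\pi_{ee}$. By the table and $k\nu\to0$, the first ratio has the order of the right side of (8), and the second has $y^{N_L+N_R}$ times that order. This proves (8) when $L$ is not accepted. When $L$ is accepted, either $\pi_{ee}=0$ or $\pi_{me}/\pi_{ee}\gtrsim(x/\nu)^Ty^k\to\infty$, so the first ratio dominates.

Call a view *regular* if $S_L,S_R\ge k\ell(1-\frac1{4T})$. Each silent post adds at least $\ell(1-O(x))$ to both sums, and each post is non-silent with probability at most $3x$. For small $x$, an irregular view needs at least $k/(5T)$ non-silent posts. Its probability is therefore $\lesssim(15eTx)^{k/(5T)}\le y^{2k}$ in every state, even if one post is fixed arbitrarily.

By (8), the posterior probability that $J$ has a moderate behaves as follows.

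- It tends to one if $J$ is accepted.
- It tends to zero if the view is regular, $J$ is not proved and $N_J\le T-2$.
- If $J$ is not proved and $N_J=T-1$, its odds are of order $e^{k\tau-S_J}$. At $\tau=\tau_0$ they tend to zero on regular views.

**Step 3: errors.** Up to $O(\nu)$, a post read by a left follower fails to be evidence

- for $R$, in state $em$, with probability $\rho_0$;
- for $L$, in state $mm$, with probability $\rho_1$;
- for $L$, in state $me$, with probability $y+(1-\beta)xu\le\rho_0$.

The corresponding probabilities of non-acceptance are $\lesssim k^T\rho_0^k$, $k^T\rho_1^k$ and $k^T\rho_0^k$. A party with an extremist is accepted with probability at most $\kappa^T$.

Compare optimal voting with the rule "vote $R$ exactly when $R$ is accepted and $L$ is not." As in Lemma 1, this gives
$$\varepsilon_k\lesssim k^T\bar\rho^k.\tag{9}$$
The error in a state remains negligible after conditioning on a post whose probability in that state is bounded away from zero.

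Let $D$ be either camp's error probability in $mm$. A left follower errs there only if $L$ is not accepted. She does err if she has type $R$, reads no evidence for $L$ and has a regular view. Hence
$$\rho_1^k\lesssim D\lesssim k^T\rho_1^k.\tag{10}$$

Conditional on a right sender's message, the error probabilities in $mm$ are
$$\begin{array}{c|cc}&\text{silence}&\text{claim}\\\hline\text{left follower}&(1+o(1))D/\rho_1&(1+o(1))D/\rho_1\\ \text{right follower}&(1+o(1))D/\rho_1&o(D)\end{array}\tag{11}$$
To prove this, condition on the follower's own party not being accepted. Apart from fewer than $T$ claims, her posts are then independent draws conditioned on not being evidence for that party. By Hoeffding's inequality, their frequencies are within $k^{-1/4}$ of their means except with probability $e^{-\Omega(\sqrt k)}$. By (10), an error has conditional probability $\gtrsim k^{-T}$.

Given an error, a post that is not evidence for her party therefore has expected frequency $(1+o(1))/\rho_1$ times its unconditional probability. A claim for her party has frequency below $T/k$. Bayes' rule gives (11).

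**Step 4: types $R$ and $LR$ claim.** These types want an $R$ vote in every state they consider possible. A claim has weakly higher $o/r$ and $p/r$, and strictly higher $q/r$, than either other message. By (4), at every $\omega$ it makes a right follower weakly more likely to vote $R$. A left follower votes $L$ after a concession. So conceding is no better than claiming.

Now replace silence by a claim. By (11), the gain from right followers in $mm$ is $\gtrsim D$. Let $\Delta^+(\omega)$ and $\Delta^-(\omega)$ be the positive and negative parts of the change in a left follower's probability of voting $R$. It suffices to show that $\Delta^-$ has expectation $o(D)$ in $mm$ and in $em$.

Suppose $\Delta^+>0$. Then $L$ is not accepted, and $a\pi_{mm}\le(1-a)\pi_{em}$ after the claim. Switching to silence multiplies $\pi_{mm}/\pi_{em}$ by $v+o(1)$, where $v<1$. If $R$ were accepted after silence, (3) would then hold strictly, contradicting $\Delta^+>0$. So neither party is accepted after silence.

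In $mm$ that event has probability $\lesssim k^{2T}(yv)^k=o(D)$. Since (11) gives $\mathbb E_{mm}(\Delta^+-\Delta^-)=o(D)$, we obtain $\mathbb E_{mm}\Delta^-=o(D)$.

Suppose $\Delta^->0$. By (3), $\pi_{ee}+\pi_{me}\lesssim\pi_{em}$ after silence, so $\pi_{ee}+\pi_{me}\lesssim\nu\pi_{em}$ after the claim. She weakly prefers $L$ after the claim, which forces $Z_{em}\lesssim Z_{mm}$. Hence $\mathbb E_{em}\Delta^-=o(D)$ as well.

**Step 5: type $\emptyset$.** He does not concede. After silence, followers vote correctly with probability tending to one. The only correct votes he dislikes are those of left followers in $ee$ and $mm$, and a concession leaves these at $L$. It also turns right followers to $L$ in $ee$ with probability tending to one.

Given that he claims, let $P_0$ be the probability that a left follower votes $R$ in $ee$. Let $P_1$ be the probability that a right follower votes $R$ in $me$. Suitably normalized, his gain from claiming rather than staying silent is
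$$g_\emptyset=(1-\beta)a(1-\sigma)P_0-\beta y(1-a)\sigma P_1+\text{negligible}.$$
Indeed, errors after silence are negligible in every state, and errors after a claim are negligible in $em$ and $mm$. In $ee$ a claim can only reduce a right follower's error. In $me$ a left follower errs only if $L$ is not accepted.

If $T-1$ other right senders claim, $R$ is accepted and a right follower votes $R$. Thus, for every $\tau$,
$$P_1\ge(1-o(1))\frac{(\beta y\kappa)^{T-1}}{(T-1)!}.\tag{12}$$
At $\tau_0$, a left follower with a regular view votes $R$ in $ee$ only if at least $T-1$ other right senders claim. Hence
$$P_0\le(1+o(1))\frac{((1-\beta)\kappa)^{T-1}}{(T-1)!}.$$
By (5), (7) and $y^T>1/2$, we have $g_\emptyset<0$ at $\tau_0$.

At $\tau_1$, consider the event that exactly $T-2$ other right senders claim and nobody else lies. Its probability is of order $\kappa^{T-2}$. On this event, up to a factor $1+o(1)$ in probabilities, $S_R$ has the law of $S^0$ for a left follower in $ee$. It has the law of $S^1$ for a right follower in $me$. Steps 2 and 3 and (6) give
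$$P_0\gtrsim\kappa^{T-2}e^{-O(x^4)k},\qquad P_1\lesssim\kappa^{T-2}\big(e^{-\Omega(x^3)k}+\kappa\big).$$
In the second bound, (7) absorbs irregular views and views in which $L$ is not accepted. Since $\kappa\le ke^{-kx/T}$, we have $g_\emptyset>0$ at $\tau_1$ when $x$ is small and $k$ is large.

**Step 6: type $L$.** He prefers conceding to claiming. By (12), claiming costs him $\gtrsim\kappa^{T-1}$ in $me$, while the difference in $mm$ is negligible.

Let $g_L$ be his gain from conceding rather than staying silent. With left followers he loses an amount of order $D$ in $mm$, by (11). In $me$ he gains from them a nonnegative amount $\lesssim k^T\rho_0^k$.

With right followers, a concession has $G_z=G$ in (4), so his gain is nonnegative at every $\omega$. Consider the views in which the follower has type $\emptyset$ and all other senders are silent. They have probability $\gtrsim\rho_0^k$ in $me$ and satisfy $Z_{mm}=o(Z_{me})$. There a concession changes her vote from $R$ to $L$. His gain from right followers is therefore $\gtrsim\rho_0^k$.

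For an upper bound, note that silence has $q/r=y$ and bounded $o/r$ and $p/r$. By (4), if she may vote $R$ after silence while $G>0$, then $G\lesssim\min\{Z_{me},Z_{ee}+Z_{em}\}$. If $G<0$, she votes $R$ after either message. His gain from right followers is thus $\lesssim V'$. Splitting the sum according to whether $L$ is accepted gives $V'\lesssim k^T\rho_0^k+\kappa^T\lesssim k^T\rho_0^k$.

The difference $\rho_0-\rho_1$ has the sign of $u-u^*$. By (10), for large $k$, $g_L<0$ at $u^*-\eta$ and $g_L>0$ at $u^*+\eta$.

**Step 7: equilibrium.** Fix a large $k$. Consider triples consisting of $u$, $\tau$ and a mixed voting rule for left followers, which right followers mirror. Map each triple to the product of three sets:

- the minimizers of $u'g_L$ over $u'\in[u^*-\eta,u^*+\eta]$;
- the minimizers of $\tau'g_\emptyset$ over $\tau'\in[\tau_0,\tau_1]$;
- the voting rules that are optimal given $(u,\tau)$.

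Payoffs are continuous, so Kakutani's theorem gives a fixed point. If $g_L>0$ there, then $u=u^*-\eta$, contradicting Step 6. The other three strict signs are excluded in the same way. Thus $g_L=g_\emptyset=0$, and Steps 4–6 show that the fixed point is an equilibrium.

By (9) and (10), $\rho_1-o(1)\le\varepsilon_k^{1/k}\le\bar\rho+o(1)$. Letting $\eta$ tend to zero sufficiently slowly with $k$ proves the theorem. ∎

### Proof of Theorem 2

Discard unused posts. Let $\alpha_s,o,r,p,q$ be the distributions of a post read by a left follower, which give the camps weights $\beta$ and $1-\beta$. For a right follower the weights are interchanged, which leaves likelihood ratios unchanged. Write $\mathbb E_s$ for expectation under $\alpha_s$, and $\mathbb E_s^+$ when also conditioning on a right author.

Let $D$ be a left follower's error probability in $mm$. Let $Dh(z)$ be this probability given that the fixed sender's post is $z$. Define $D'$ and $h'$ likewise for a right follower.

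**Lemma 2.** *Along any sequence of equilibria with $\limsup\varepsilon_k^{1/k}<1$, there are, for large $k$, numbers $t=t_k\in(0,1)$ such that $\phi=(p/q)^t$ and $H=\sum_zq\phi$ satisfy*
$$D^{1/k}=H+o(1),\qquad \mathbb E_s\,|h-\phi/H|\to0\quad\text{for every type }s.$$
*The mirror statement holds for right followers, with $\phi'=(r/q)^{t'}$ and its mean $H'$ in state $mm$.*

*Proof.* Put $w=p/q\in[0,1/y]$ and $\psi(t)=-\log\sum qw^t$. By (2), $\sum qw^t\ge y$. Choose $t$ to maximize $\psi(t)+k^{-1/8}t$ on $[k^{-1/4},1]$.

If $t=1$, then $\psi(1/2)\le k^{-1/8}$. The affinity $\sum\sqrt{P_{em}P_{mm}}$ of the laws of the view is then $e^{-o(k)}$. By Cauchy–Schwarz, the errors in $em$ and $mm$ sum to at least half its square. This contradicts the hypothesis, so $t<1$ for large $k$.

Under the tilted law $\tilde q=q\phi/H$, the mean of $\log w$ is $\lambda=-\psi'(t)$. The first-order condition gives $\lambda\ge k^{-1/8}$, with equality unless $t=k^{-1/4}$. Also $\lambda\le\log(1/y)$, so $t\lambda\to0$ in either case. The variance of $\log w$ is $\lesssim t^{-2}\le k^{1/2}$, because $w^t\log^2w\le t^{-2}$ for $w\le1$.

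By Chebyshev's inequality, $X=\sum_{i=1}^k\log w(z_i)$ lies in $[k\lambda/2,2k\lambda]$ with $\tilde q^{\otimes k}$-probability tending to one. On this event a left follower of type $R$ votes $R$. Since $q^{\otimes k}=H^ke^{-tX}\tilde q^{\otimes k}$ there, $D\ge H^ke^{-o(k)}$.

Conversely, (3) shows that a left follower of any type votes $R$ only if $\prod_iw(z_i)\gtrsim1$. Her probability of doing so is therefore $\lesssim\prod_i\phi(z_i)$. This gives $D\lesssim H^k$.

It also shows that the law $Q$ of her posts, conditional on an error in $mm$, satisfies $Q\le e^{o(k)}\tilde q^{\otimes k}$. Hence $\mathrm{KL}(Q\,\|\,\tilde q^{\otimes k})=o(k)$. The average marginal of $Q$ is $qh$. Superadditivity against a product law and convexity give $\mathrm{KL}(qh\,\|\,\tilde q)\to0$. Pinsker's inequality and $q\ge\min\{x,y\}^2\alpha_s$ complete the proof. ∎

Fix a small constant $\delta>0$, and take $x$ small. Constants in $O(\cdot)$ below depend only on $\beta$. Pass to a subsequence attaining the lower limit of $\varepsilon_k^{1/k}$. We may assume that this limit is below $y+\delta x$, since otherwise the theorem holds with $K\ge1/\delta$.

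By symmetry and a further subsequence, assume that $D\ge D'$ and $H\to y+x\xi$, where $0\le\xi<\delta$. Then $H'\le H+o(1)$. Since $\varepsilon_k\gtrsim D$, it suffices to bound $x\xi$ from below.

**Step 1: preliminary bounds.** By (2), $H\ge y^{1-t}\ge y(1+tx)$. Also $H\ge y\sum p\phi+xy\,\mathbb E_L\phi$, and $\sum p\phi=\sum qw^{1+t}\ge1$ by Jensen's inequality. These facts and their mirror images give
$$t,\quad\mathbb E_L\phi,\quad\mathbb E_R\phi'\ \le\ O(\xi)+o(1).\tag{13}$$
Since $p\ge x\alpha_R$, (2) gives $\mathbb E_R(q/p)\le2$, and hence
$$\mathbb E_R\phi\ge2^{-t}.\tag{14}$$
Since $p,r\ge y\alpha_\emptyset$, the nonnegative variables $q/p-y$ and $q/r-y$ have $\mathbb E_\emptyset$-means at most $x/y$. All these bounds also hold with $\mathbb E^+$ in place of $\mathbb E$.

**Step 2: type $LR$ hides $L$'s advertisement.** Up to normalization, a right sender of type $LR$ gets $(1-\beta)Dh(z)-\beta D'h'(z)$ from post $z$. He can imitate type $R$, and $D'\le D$. Therefore
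$$\mathbb E^+_{LR}h\ge\mathbb E_R^+h-\frac\beta{1-\beta}\,\mathbb E_R^+h'.$$
Lemma 2, (13) and (14) yield $\mathbb E^+_{LR}\phi\ge1-O(\xi)-o(1)$. Thus
$$\mathbb E_{LR}\phi\ge(1-\beta)(1-O(\xi))-o(1).\tag{15}$$

**Step 3: the incentive constraint of type $L$.** Apply Markov's inequality and Lemma 2 to the posts of an uninformed right sender. For large $k$, one of them, $z^*$, satisfies
$$q/p-y\le10x,\qquad q/r-y\le10x,\qquad |h-\phi/H|\le0.1.$$
For small $x$ and $\delta$, it follows that $h(z^*)\ge0.6$, while $\mathbb E_L^+h\le0.1$ by (13). The ratios $o/r$ and $p/r$ are bounded at $z^*$.

Let a right sender of type $L$ deviate to $z^*$, and measure his payoff in the units of $G$. With left followers he gains at least $(1-\beta)ay\sigma^2D/2$ in state $mm$. By (3), a left follower votes $R$ after $z^*$ only if $Z_{me}\lesssim Z_{em}$. So his loss from left followers in $me$ is $\lesssim V$.

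With a right follower, (4) shows that he can lose at $\omega$ only if $G>0\ge G_{z^*}$. In that case
$$G\le10axZ_{mm}+C\min\{Z_{me},Z_{ee}+Z_{em}\}$$
for a constant $C$. His loss is at most $G$ times the probability that she would have voted $L$ after his equilibrium post. Summing over $\omega$ bounds it by
$$10ax\sigma^2D'\,\mathbb E_L^+h'+CV'.$$
Lemma 2 gives $\mathbb E_L^+h'\le y^{-2}+o(1)$. For small $x$, the first term is therefore at most half his gain. The deviation is unprofitable, so
$$D\lesssim V+V'.\tag{16}$$

Let $A_0=\sum o^tr^{1-t}$, $A_1=\sum p^tr^{1-t}$ and $A=\max\{A_0,A_1\}$. Bounding minima by geometric means gives $V\lesssim A^k$. Likewise $V'\lesssim(A')^k$, where $A'$ uses the same $t$ with the camp weights interchanged.

Conditional on either camp, both sums are at least $y$, because $o,p,r\ge y\alpha_\emptyset$. Hence $A'-y\le\frac\beta{1-\beta}(A-y)$. By (16) and Lemma 2,
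$$H-y\le\frac\beta{1-\beta}(A-y)+o(1).\tag{17}$$

**Step 4: comparing the states.** I show that, for large $k$,
$$H\ge yA+xy+(1-t)x^2\,\mathbb E_{LR}\phi.\tag{18}$$
Define the linear functional
$$\mathcal L(f,g)=\sum_{z:\,w(z)>0}\big[tfw^{t-1}+(1-t)gw^t\big].$$
Then $\mathcal L(p,q)=H$. If $f,g\ge0$ and $f$ vanishes where $w$ does, the weighted arithmetic–geometric mean inequality gives $\mathcal L(f,g)\ge\sum f^tg^{1-t}$.

By (2),
$$(p,q)=y(o,r)+x(\alpha_R,y\alpha_R)+x^2(0,\alpha_{LR}).$$
Applying $\mathcal L$ and using $y^{1-t}\ge y$ proves (18) with $A_0$ in place of $A$.

For $A_1$, use instead
$$(p,q)=y(p,r)+x(p,y\alpha_R)+x^2(0,\alpha_{LR}).$$
By (14),
$$\mathcal L(p,y\alpha_R)=tH+(1-t)y\,\mathbb E_R\phi\ge y-t\log2.$$
Moreover,
$$\mathcal L(p,r)-A_1=\sum q\phi\,\chi(r/q),\qquad\text{where }\chi(b)=t+(1-t)b-b^{1-t}\ge0.$$
For $t\le1/2$ and $b\le1$, we have $\chi(b)\ge t\big(1-b-\sqrt b\log(1/b)\big)$. So $\chi(b)\ge0.9t$ for all $b$ below some absolute constant $b_0\in(0,1)$.

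Under $\alpha_R$, the event $r/q\ge b_0$ has probability at most $\mathbb E_R\phi'/b_0=O(\delta)$. By (13), (14) and $\phi\le1/y$, we get $\mathbb E_R[\phi\,\mathbf 1\{r/q<b_0\}]\ge0.9$ for small $\delta$. Since $q\ge xy\alpha_R$,
$$y\big(\mathcal L(p,r)-A_1\big)\ge0.81\,y^2tx\ge tx\log2$$
for small $x$. This offsets the term $-tx\log 2$ and proves (18).

**Step 5: conclusion.** Rewrite (18) as $H-y\ge y(A-y)+(1-t)x^2\mathbb E_{LR}\phi$. Insert (13), (15) and (17), and let $k\to\infty$. For a constant $K\ge1/\delta$,
$$x\xi\ge\frac{(1-\beta)y}\beta\,x\xi+(1-\beta)x^2(1-K\xi).$$
Since $\beta-(1-\beta)y=2\beta-1+(1-\beta)x$, this says that $x\xi\ge\zeta(1-K\xi)$. Equivalently, $x\xi\ge\zeta/(1+K\zeta/x)$. ∎

### Proof of Theorem 3

Take $x\in[\frac{\log k}{2k},\frac{2\log k}k]$, so that $kx\to\infty$ and $kx^2\to0$. Set $u=\nu=0$. All evidence is now conclusive, and I count a follower's own exposure as evidence. Let each follower vote for the other camp's party exactly when she has evidence for it and none for her own.

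*Followers.* With no evidence, the two parties are equally likely to have a moderate, so a follower prefers her own. She also prefers it when she has evidence for it. With evidence only for the other party, her own has a moderate with probability below $\sigma\le1-a$, so she prefers the other.

*Senders.* At every $\omega$, a right sender's claim is weakly most favourable to $R$ and his concession weakly least. So types $R$ and $LR$ claim. The normalized gain to type $\emptyset$ from claiming tends to
$$(1-\beta)a(1-\sigma)-\beta(1-a)\sigma,$$
which is negative because $a\le\sigma$ and $\beta>1/2$. By conceding he loses a constant in $ee$ and gains $o(1)$.

Type $L$ loses a constant in $me$ by claiming, and gains $o(1)$. His normalized gain from conceding rather than staying silent is at least
$$\beta(1-a)(1-\sigma)y^k-a\sigma\big[(1-\beta)(y+x^2)^{k-1}+y^{2k}\big].$$
This is positive for large $k$, because $(y+x^2)^{k-1}\sim y^k$, $a\le1-\sigma$ and $\beta>1/2$.

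*Parties.* Suppose that $L$ chooses $x'$, and put $\vartheta=1-(1-\beta)x$. Its vote shares in $me$ and $mm$ are
$$1-\tfrac12(1-x')^{k+1}\qquad\text{and}\qquad\tfrac12+\tfrac12\Big[y\big(y+(1-\beta)xx'\big)^k-(1-x')(1-\vartheta x')^k\Big].$$
Up to a constant, its payoff is $-F(x')+I(x')-cx'$, where
$$2F=(1-\sigma)B_e(1-x')^{k+1}+\sigma B_m(1-x')(1-\vartheta x')^k,\qquad 2I=\sigma B_m\,y\big(y+(1-\beta)xx'\big)^k.$$

For large $k$, differentiation gives $F''\ge-F'\ge0$. Both $I'$ and $I''$ are $\lesssim(kx)^2(1-\beta x)^{k-2}\to0$, uniformly in $x'$. At any critical point, $-F'=c-I'\ge c/2$, so the payoff has negative second derivative. A critical point is therefore unique and is the global maximum.

At $x'=x$, the marginal payoff is
$$\tfrac k2\big((1-\sigma)B_e+\sigma B_m+o(1)\big)e^{-kx}+o(1)-c.$$
It is continuous in $x$, positive at the lower end of the interval and negative at the upper end. It has a zero $x_k$, and $kx_k=\log k+O(1)$.

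The resulting error is
$$\sigma(1-\sigma)y^{k+1}+\sigma^2\big[y(y+(1-\beta)x^2)^k-y^{2k+2}\big].$$
Full disclosure gives the same expression without the term $(1-\beta)x^2$. The ratio tends to one because $kx_k^2\to0$.

Under echo chambers, each vote share equals a term independent of $x'$ minus $\frac12(1-x')(1-\beta x')^k$. The payoff is concave, and its first-order condition gives $\beta kx'=\log k+O(1)$. ∎
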